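# Weighted Leverage Scores with Many Spikes: A Sharp Minimax Bound and a Cosine Law under Bounded Left Leverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted leverage screening ranks predictors using the $d$ leading left and right singular vectors of the design matrix. Its existing theory keeps $d$ fixed and assumes independent sub-Gaussian principal components. In this article we determine how large $d$ can be when the spiked components satisfy only a bound on their left leverage.

Let $\kappa$ be the ratio of the largest to the smallest spiked singular value, let $d,\kappa\to\infty$, and put $\theta=\pi^{-1}\sqrt{d/n}\,\log\min(d,2+\log\kappa)$. Consider models with two slices, asymptotically flat left leverage and a negligible non-spiked part, and suppose that $\theta\to0$ and $d\log n=o(n)$. We show that the minimax Hellinger error for the scores is $(1+o(1))\theta$, and that the usual sample scores attain it. For well-separated spikes, the worst-case sample size is therefore of order $d\log^2d$.

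At that sample size we obtain an exact limit law in an explicit linear model whose true and redundant predictors are uncorrelated. The total sample score of the true predictors is $\cos^2\theta+o_P(1)$, and the rest goes to redundant predictors. When $n\sim4\pi^{-4}d\log^2d$, the method misses almost every true predictor in this model, although the spiked covariance is estimated with vanishing relative error.

## 1 Introduction

When a regression has more predictors than observations, it is common to discard most predictors with an inexpensive score before fitting a model. Marginal correlation is the classical choice (Fan and Lv, 2008). To account for dependence among predictors, Zuber and Strimmer (2011) first whiten them with a symmetric inverse square root. Zhong, Liu and Zeng (2021), henceforth ZLZ, combine the singular value decomposition with sliced inverse regression (Li, 1991). Their weighted leverage score (WLS) requires no link function, and they establish its ranking consistency in a spiked covariance model.

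That theory treats the number of spikes $d$ as a constant, and it assumes that the standardized principal components are independent and sub-Gaussian. The method is used well outside the first restriction: the simulations of ZLZ have as many as 81 spikes for 300 observations. The second restriction is foreign to the leverage sampling literature that inspired the method (Ma, Mahoney and Yu, 2014). There, a bound on the left leverage scores is enough, and order $d\log d$ rows estimate a rank-$d$ covariance matrix to small relative error (Rudelson, 1999). It is natural to ask whether WLS inherits this guarantee.

Known perturbation results do not settle the question. Ordinary leverage scores depend only on a singular subspace, and their sensitivity is well studied (Holodnak, Ipsen and Wentworth, 2015). WLS depends on how the left and right singular vectors are paired, and hence on a matrix square root. Relative perturbations of a square root can be amplified by a factor of order $\log d$ (Mathias, 1997). The same is true of the Cholesky factor (Drmač, Omladič and Veselić, 1994; Edelman and Mascarenhas, 1995). Combining such a bound with matrix concentration gives a sufficient sample size of order $d\log^3d$. These results do not say whether sampling noise is actually amplified, or whether another estimator could avoid the loss.

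Our first contribution is a lower bound for all estimators of the scores, with a matching upper bound for the estimator of ZLZ. Under bounded left leverage and well-separated strong spikes, the correct worst-case order is $d\log^2d$. When the leverage is asymptotically flat and the non-spiked part is negligible, the two bounds agree in their leading constant.

Our second contribution is an example that shows what happens at this sample size. Sampling noise rotates the whitened signal, through an asymptotically deterministic angle, from the true predictors toward the redundant ones. We compute the limiting fraction of true predictors that are missed. The same example shows that the WLS analogue of the $d\log d$ guarantee for leverage subsampling is false.

Several ingredients are classical. The constant $1/\pi$ is that of triangular truncation, and the Hilbert-type matrices below are of the kind that are extremal for it (Kwapień and Pełczyński, 1970; Angelos, Cowen and Narayan, 1992; Mathias, 1993). Our variance estimate is a matrix form of the Rademacher–Menshov inequality, and our drift estimate uses an identity modelled on Cotlar's identity for the Hilbert transform. The statistical bounds and the nonlinear limit law appear to be new.

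Section 2 defines the scores and the loss. Section 3 gives the conditions, the theorems and the example. Section 4 treats row subsampling, and Section 5 discusses the scope of the results. Complete proofs follow in the Supplementary Material.

## 2 Weighted leverage scores with a growing number of spikes

### 2.1 Population and sample scores

Let $(x_i,y_i)$, $i\le n$, be independent copies of $(x,y)$, with $n\ge3$. The vector $x\in\mathbb R^p$ has mean zero. Its covariance $\Sigma$ has eigenvalues $\lambda_1^2\ge\dots\ge\lambda_p^2$, with $\lambda_d>\lambda_{d+1}$ for a known $d$. Write
$$x=\mathbb V\Lambda u+x^\perp,\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\qquad u=\Lambda^{-1}\mathbb V^Tx,$$
where $\mathbb V$ holds the $d$ leading eigenvectors. Thus $Euu^T=I_d$.

Fix slices $S_1,\dots,S_h$ with probabilities $p_\ell=P(y\in S_\ell)>0$. Let $M$ be the $d\times h$ matrix with columns $\sqrt{p_\ell}\,E(u\mid y\in S_\ell)$. The population scores and their total are
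$$\omega_j=\|\mathbb V_{(j)}M\|^2,\qquad \Omega=\sum_j\omega_j,$$
where the subscript $(j)$ denotes a row. Bessel's inequality gives $\Omega\le h$. If $x^\perp$ has mean zero in every slice, which is Condition 3.9 of ZLZ, these are their population scores.

Let $U$ and $V$ hold the $d$ leading left and right singular vectors of the data matrix $X$. Our results hold whether or not the columns of $X$ are centered. Let $Y$ be the $n\times h$ matrix with entries $I(y_i\in S_\ell)/\sqrt{n_\ell}$, where $n_\ell$ is the slice count and an empty slice gives a zero column. The sample scores are
$$\hat\omega_j=\|V_{(j)}U^TY\|^2 .$$
This is the formula of ZLZ multiplied by $n$. The factor puts it on the scale of $\omega_j$ and does not affect the ranking.

### 2.2 Estimation error and screening error

We use the Hellinger loss
$$\mathcal D(\hat\omega,\omega)=\Big\{\sum_{j=1}^p\big(\sqrt{\hat\omega_j}-\sqrt{\omega_j}\big)^2\Big\}^{1/2}.$$

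Let $\mathcal T$ be the set of $p_0$ true predictors. In a linear model with nonsingular $\Sigma$, we take $\mathcal T$ to be the support of the coefficient vector. Let FN be the number of true predictors missing from the $p_0$ top-ranked ones. If $\delta=\min_{\mathcal T}\sqrt{\omega_j}-\max_{\mathcal T^c}\sqrt{\omega_j}$ is positive, then
$$\mathrm{FN}\le 2\mathcal D^2/\delta^2. \tag{1}$$
To see this, pair each missed true predictor with a different selected redundant one. The two absolute errors in each pair sum to at least $\delta$.

## 3 Theoretical Results

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, logarithms are natural, and $c$ is an absolute constant that may change between occurrences.

**Condition 3.1.** $\|u\|^2\le Kd$ almost surely.

**Condition 3.2.** There is a fixed $\rho>1$ such that $\lambda_j\ge\rho\lambda_{j+1}$ for all $j<d$.

**Condition 3.3.** We have $p>n$, $\lambda_{d+1}=O(1)$, $E\|x^\perp\|^4=O(p^2)$ and $p/(\sqrt n\lambda_d^2)\to0$.

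Since $E\|u\|^2=d$, Condition 3.1 says that no observation has more than $K$ times the average population left leverage. It takes the place of ellipticity, independence and sub-Gaussian tails. Condition 3.2 is the spike separation in Condition 3.7 of ZLZ. Condition 3.3 uses the spike strength in their Condition 3.8. We do not impose their boundedness Conditions 3.2 and 3.3, the first of which is incompatible with diverging spikes.

With $\kappa=\lambda_1/\lambda_d$, define
$$L=\frac1\pi\log\min(d,\,2+\log\kappa),\qquad q=\frac{Kd}{n},\qquad \theta=L\sqrt q,\qquad \zeta^2=\frac{\lambda_{d+1}^2+(E\|x^\perp\|^4/n)^{1/2}}{\lambda_d^2}.$$
Condition 3.2 gives $L\sim\pi^{-1}\log d$ as $d\to\infty$. Condition 3.3 gives $\zeta\to0$.

**Theorem 3.4.** *There is an absolute constant $c_0>0$ such that, if Condition 3.1 holds, $\theta\le c_0$ and $q\log n\le c_0$, then*
$$\{E\mathcal D^2(\hat\omega,\omega)\}^{1/2}\le\big\{1+c\big(\theta+\sqrt{q\log n}\big)\big\}\,\theta\sqrt\Omega+c\sqrt h\,(\sqrt q+\zeta).$$

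Suppose that $K$ and $h$ are bounded, Condition 3.3 holds, $d\ge2$ and $n/(d\log^2d)\to\infty$. Then $\mathcal D\to0$ in probability. By (1), $\mathrm{FN}/p_0\to0$ in probability whenever $p_0\delta^2$ is bounded away from zero. The proof of Theorem 3.4 is in Section S.1.

The next theorem shows that no estimator improves the leading term.

**Theorem 3.5.** *Let $d\to\infty$ and $\kappa\to\infty$ at arbitrary rates, let $p>d$, and put $\theta=L\sqrt{d/n}$. There are families $\mathcal P$ of linear models with the following properties.*

*(a) Every model has two slices, $\Omega=1$, and the same number $d'\le d$ of spikes, with $d'\sim d$. Its spike ratio is at most $\kappa$, and Condition 3.1 holds with $K=1+o(1)$. The non-spiked part is independent standard Gaussian noise, and the smallest spike may be taken arbitrarily large.*

*(b) If $\theta\to0$, then*
$$\inf_{\tilde\omega}\sup_{\mathcal P}\{E\mathcal D^2(\tilde\omega,\omega)\}^{1/2}\ge(1-o(1))\,\theta,$$
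*where the infimum is over all nonnegative estimators. If $\theta$ stays bounded away from zero, so does the left side.*

*(c) If $\kappa\ge\rho^d$ for a fixed $\rho>1$, the families can be chosen so that all ratios of consecutive spiked singular values are $\rho+o(1)$.*

Thus $\hat\omega$ is asymptotically minimax, including the constant, when $d,\kappa\to\infty$, $\theta\to0$ and $d\log n=o(n)$. This holds over any class that contains $\mathcal P$ and consists of models with at most $d$ spikes, spike ratio at most $\kappa$, $h=2$, $\Omega\le1$, $K=1+o(1)$ and $\zeta=o(\theta)$. The proof of Theorem 3.5 is in Section S.3.

We next describe the ranking when $\theta$ does not vanish. Let $W_1$ have density $\frac12\operatorname{sech}(\pi s/2)$, and let $W_2$ be an independent standard normal variable.

**Theorem 3.6.** *Let $N\to\infty$, $b=\lceil\log^2N\rceil$, $p_0=Nb$ and $d=N+p_0$. Suppose that*
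$$\frac{\log d}{\pi}\sqrt{\frac dn}\to\theta_0\in(0,\infty).$$
*Take any $p>n$ and any spikes that satisfy Condition 3.2 and $p/(\sqrt n\lambda_d^2)\to0$. There is a linear model with these spikes, all other eigenvalues equal to one, two slices and $p_0$ true predictors, with the following properties.*

*(a) Condition 3.1 holds with $K=1$, Condition 3.3 holds, and $x^\perp$ is independent of $(u,y)$.*

*(b) We have $\operatorname{cov}(x_{\mathcal T},x_{\mathcal T^c})=0$. The population scores equal $1/p_0$ on $\mathcal T$ and $0$ on $\mathcal T^c$.*

*(c) In probability, $\|n^{-1}\sum_iu_iu_i^T-I\|\to0$.*

*(d) In probability,*
$$\sum_{j\in\mathcal T}\hat\omega_j\to\cos^2\theta_0,\qquad \sum_{j\notin\mathcal T}\hat\omega_j\to\sin^2\theta_0,\qquad \frac{\mathrm{FN}}{p_0}\to P\big(|W_1W_2|>|\cot\theta_0|\big). \tag{2}$$
*The last limit is read as zero when $\sin\theta_0=0$.*

The population ranking in this example is perfect. Nevertheless, when $n$ is any large fixed multiple of $d\log^2d$, a positive fraction of the true predictors is lost. At $\theta_0=\pi/2$, that is, at $n\sim4\pi^{-4}d\log^2d$, the fraction tends to one. The error is also not monotone in $n$: with a quarter as many observations, $\theta_0=\pi$ and the fraction tends to zero. The proof is in Section S.4.

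**The design behind Theorems 3.5 and 3.6.** Define an $N\times N$ matrix and a vector by
$$O_{tl}=\frac1{N\sin\{\pi(l-t-\frac12)/N\}},\qquad \mu=N^{-1/2}O^T\mathbf 1 .$$
Lemma S.5 shows that $O$ is orthogonal.

Fix $z\in(-1,1)^{N\times b}$. Draw a cell $(t,a)$ uniformly from $\{1,\dots,N\}\times\{1,\dots,b\}$, and a sign $\xi$ with conditional mean $z_{ta}$. Independently draw a uniform sign $\sigma$. With $e_t$ and $e_{ta}$ denoting coordinate vectors, put
$$w=\sigma\big(\sqrt N\,O^Te_t,\ \sqrt{Nb}\,\xi\,e_{ta}\big)\in\mathbb R^N\oplus\mathbb R^{Nb},\qquad v=(\mu,0). \tag{3}$$
Then $Ew=0$, $\|w\|^2=N+Nb$ and $v^Tw=\sigma$. The matrix $C_z=Eww^T$ has identity diagonal blocks and off-diagonal entries
$$(C_z)_{(t,a),l}=z_{ta}O_{tl}/\sqrt b .$$
The response is $y=\sigma+\varepsilon$, where $\varepsilon$ is independent and uniform on $(-1,1)$. We slice at zero.

One may regard $t$ as a stratum. Up to the common sign, the $N$ *signal coordinates* encode the stratum, and the $Nb$ *noise coordinates* are stratum-specific covariates. We assign scales to the coordinates in the nonincreasing order
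$$1;\quad(1,1),\dots,(1,b);\quad2;\quad(2,1),\dots,(2,b);\quad\dots \tag{4}$$
The semicolons separate $2N$ groups.

With separated scales, symmetric whitening resembles Gram–Schmidt orthogonalization in this order. A noise coordinate of stratum $t$ is then compared with a partial sum of the expansion $\sigma=\sum_l\mu_lw_l$. The full sum is $\pm1$, but on that stratum the partial sum is typically of order $\log N$. This amplifies the sampling noise.

## 4 Implementation Issues: Subsampling the Rows

When $n$ is large, one would like to compute WLS from a leverage subsample. Let $X$ be a fixed matrix of rank $d$, with any response and $h$ slices. Its scores $\hat\omega_j$ are the squared row norms of $\{(X^TX)^+\}^{1/2}X^TY$.

Draw $m$ rows independently with probabilities $\pi_i=\|U_{(i)}\|^2/d$. Replace $X^TX$ by the average of $x_ix_i^T/\pi_i$ over the sampled rows, and keep the inexpensive factor $X^TY$ exact. Call the resulting scores $\tilde\omega_j$.

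**Theorem 4.1.** *Let $d\to\infty$ with $h$ fixed. If $m/(d\log^2d)\to\infty$, then $\mathcal D(\tilde\omega,\hat\omega)\to0$ in probability for every sequence of rank-$d$ data sets.*

*Conversely, for $d$ and $p_0$ as in Theorem 3.6, there are rank-$d$ data sets with equal left leverage scores whose $\hat\omega$ is uniform on a set $\mathcal T$ of size $p_0$. For these data sets, $\tilde\omega$ obeys (2) whenever $\pi^{-1}\sqrt{d/m}\,\log d\to\theta_0\in(0,\infty)$.*

In the converse, $m/(d\log d)\to\infty$. The subsample therefore preserves every quadratic form $\|X\beta\|^2$ up to a factor $1+o_P(1)$. At $\theta_0=\pi/2$ it still loses almost all of the top-ranked predictors. The proof is in Section S.5.

## 5 Discussion

Under bounded left leverage and the spike strength assumed by ZLZ, WLS remains consistent in Hellinger loss as long as $d\log^2d=o(n)$. For well-separated spikes, no estimator of the scores extends this range uniformly over the class.

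Theorem 3.5 concerns estimation of the scores. It does not prevent a different criterion from finding the true predictors. Our examples have growing $d$ and $p_0$ and dependent principal components. They do not contradict the fixed-$d$ theory of ZLZ, and we do not claim that the logarithmic loss occurs for Gaussian predictors.

The size of the loss depends on the spread of the spikes. Well-separated spikes make $\kappa$ at least exponential in $d$. If $\kappa$ is a power of $d$, the factor $L$ is only about $\pi^{-1}\log\log d$. The constant $4\pi^{-4}$ is also small, so the complete reversal in Theorem 3.6 is an asymptotic limit on possible guarantees and should not be expected at moderate $d$.

## Supplementary Material

Besides standard scalar probability inequalities, we use four known results.

* **Matrix Freedman inequality** (Tropp, 2011, Theorem 1.2, applied with both signs). Suppose a symmetric $d\times d$ martingale starts at zero, has increments of norm at most $R$, and has predictable quadratic variation of norm at most $s^2$. The probability that its norm ever reaches $t$ is at most $2d\exp\{-t^2/(2s^2+2Rt/3)\}$.
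* **Davis–Kahan theorem** (1970). Let $P_0,P_1$ project onto the $d$ leading eigenvectors of symmetric matrices $A_0,A_1$. If the $d$th eigenvalue of $A_0$ exceeds the $(d+1)$th eigenvalue of $A_1$ by at least $g>0$, then $\|P_0-P_1\|\le\|A_0-A_1\|/g$.
* **Van Trees inequality** (Gill and Levit, 1995). Consider a smooth scalar model on an interval, with Fisher information at most $I$. Let a smooth prior density vanish at the endpoints and have Fisher information $I_0$. Every estimator has Bayes squared error at least $1/(I+I_0)$.
* **Hilbert's inequality.** The matrix $\{1/(i+j-1)\}_{i,j\ge1}$ has norm at most $\pi$.

### S.1 Proof of Theorem 3.4

For positive definite $C$, define
$$F(C)=F_\Lambda(C)=(\Lambda C\Lambda)^{1/2}\Lambda^{-1}.$$
This is the unique matrix $F$ such that $F^TF=C$ and $F\Lambda$ is symmetric positive definite. Put $\gamma=L+6$.

Let $S$ be positive definite with eigenvalues $s_j$. In an eigenbasis of $S$, let $\mathcal M_S$ multiply the $(j,l)$ entry of a matrix by $m_{jl}=s_j/(s_j+s_l)$. We need two identities:
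$$G=\mathcal M_S(G+G^T)\quad\text{if $GS$ is symmetric}, \tag{5}$$
$$2\mathcal M_S(G^TG)=\mathcal M_S(G^TW+WG)-G^2\quad\text{if $W=W^T$ and $G=\mathcal M_S(W)$}. \tag{6}$$
The first follows from $G_{jl}s_l=G_{lj}s_j$. For the second, compare the coefficients of $W_{ji}W_{il}$. The required equality is
$$2m_{jl}m_{ij}m_{il}=m_{jl}(m_{ij}+m_{il})-m_{ji}m_{il},$$
and both sides equal $2s_js_i^2/\{(s_j+s_i)(s_i+s_l)(s_j+s_l)\}$.

For a random matrix $W$, define the norm
$$\|W\|_\star=\max\big(\|EW^TW\|,\|EWW^T\|\big)^{1/2}.$$
It equals $\|W\|$ when $W$ is nonrandom. The Cauchy–Schwarz inequality gives $\|EWW'\|\le\|W\|_\star\|W'\|_\star$.

**Lemma S.1.** *If $S$ is nonrandom with condition number at most $2\kappa$, then $\|\mathcal M_S(W)\|_\star\le\gamma\|W\|_\star$.*

*Proof.* Let $\gamma_2(m)$ be the usual factorization norm: the infimum of $\max_j\|a_j\|\max_l\|b_l\|$ over representations $m_{jl}=\langle a_j,b_l\rangle$. Repeating rows or columns does not increase it. For a matrix consisting of blocks in disjoint rows and disjoint columns, it is the maximum over the blocks.

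The integers $k_j=\lfloor\log(s_{\max}/s_j)\rfloor$ take $r\le\min(d,2+\log\kappa)$ distinct values. The $r\times r$ triangular matrix of ones is the square of the triangular Toeplitz matrix with coefficients $\binom{2i}{i}4^{-i}$, a standard consequence of the expansion of $(1-x)^{-1/2}$. For $i\ge1$ these coefficients are at most $(\pi i)^{-1/2}$. Hence the matrix $I(k_j<k_l)$ has factorization norm at most $1+(1+\log r)/\pi$.

The remainder $m_{jl}-I(k_j<k_l)$ equals $s_j/(s_j+s_l)$ when $k_j\ge k_l$, and $-s_l/(s_j+s_l)$ otherwise. We have
$$\frac{s_j}{s_j+s_l}=\int_0^\infty (s_je^{-s_jx})\,e^{-s_lx}\,dx,$$
and the two factors have $L^2$ norms $(s_j/2)^{1/2}$ and $(2s_l)^{-1/2}$. So the part of the remainder with $k_j-k_l=k$ has factorization norm at most $\frac12e^{(1-|k|)/2}$. These bounds sum to less than $4.2$. Therefore $\gamma_2(m)<\gamma$.

It follows that $\mathcal M_S(W)=\sum_kP_kWP_k'$, where $P_k,P'_k$ are diagonal in the eigenbasis, $\sum_kP_k^2\preceq\gamma I$ and $\sum_kP_k'^2\preceq\gamma I$. For a fixed vector $f$,
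$$E\|\mathcal M_S(W)f\|^2\le\gamma\sum_kE\|WP'_kf\|^2\le\gamma^2\|EW^TW\|\,\|f\|^2 .$$
The same argument applies to the transpose. ∎

The next lemma is a finite-perturbation version of the bound of Mathias (1997).

**Lemma S.2.** *If $C$ and $C'$ have spectra in $[1/2,2]$, then $\|F(C)-F(C')\|\le3\gamma\|C-C'\|$.*

*Proof.* Along the segment from $C$ to $C'$, the matrix $S=F\Lambda$ has condition number at most $2\kappa$. Put $G=\dot FF^{-1}=\dot SS^{-1}$. Then $GS$ is symmetric and $G+G^T=F^{-T}\dot CF^{-1}$. By (5) and Lemma S.1, $\|\dot F\|\le2\sqrt2\,\gamma\|\dot C\|$. ∎

Applying Lemma S.2 directly to the sample covariance would lose a factor $\sqrt{\log d}$. We instead reveal the observations one at a time. Let
$$C_k=I+\frac1n\sum_{i\le k}(u_iu_i^T-I),\qquad \hat C=C_n,\qquad \epsilon=\sqrt{8q\log n},\qquad \mathcal E=\Big\{\max_k\|C_k-I\|\le\epsilon\Big\}.$$
The increments have norm at most $q$ and second moment at most $(q/n)I$. When $\epsilon\le1/4$, the matrix Freedman inequality gives
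$$P(\mathcal E^c)\le2dn^{-3}\le2n^{-2}. \tag{7}$$

**Lemma S.3.** *Let the $u_i$ be i.i.d. with $Euu^T=I$ and $\|u\|^2\le Kd$. Suppose that $\epsilon\le1/4$ and $\vartheta=\gamma\sqrt q\le1/4$. Put $\alpha=\vartheta/\{(1-\epsilon)(1-4\vartheta^2)\}$. For every fixed vector $f$,*
$$\big\{E\|F(\hat C)f-f\|^2I_{\mathcal E}\big\}^{1/2}\le\sqrt{1+\epsilon}\,\big(\alpha+\tfrac32\alpha^2\big)\|f\| .$$

*Proof.* Let $k^*$ be the first $k$ with $\|C_k-I\|>\epsilon$, or $n$ if there is none. For $k\le k^*$, the spectrum of $C_k$ lies in $[1/2,2]$. Write $F_k=F(C_k)$.

Fix $k$ and condition on $u_1,\dots,u_{k-1}$, on the event $k\le k^*$. Expectations and $\star$-norms below are conditional until the last paragraph. Put
$$S=F_{k-1}\Lambda,\quad G=F_kF_{k-1}^{-1}-I,\quad W=G+G^T,\quad \Delta=F_{k-1}^{-T}(C_k-C_{k-1})F_{k-1}^{-1}.$$
Then $GS=F_k\Lambda-S$ is symmetric, so $G=\mathcal M_S(W)$. Also $(I+G)^T(I+G)=I+\Delta$, so $W=\Delta-G^TG$.

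We have $E\Delta=0$ and $\|\Delta\|_\star\le(1-\epsilon)^{-1}\sqrt{q/n}$. Lemma S.2 gives $\|G\|\le4\gamma q$ almost surely. Hence
$$\|W\|_\star\le\|\Delta\|_\star+4\gamma q\|G\|_\star\le\|\Delta\|_\star+4\vartheta^2\|W\|_\star .$$
Rearranging,
$$\|G\|_\star\le\gamma\|W\|_\star\le\alpha/\sqrt n .$$
Since $EG=-E\mathcal M_S(G^TG)$, identity (6) yields
$$\|EG\|\le\gamma\|G\|_\star\|W\|_\star+\tfrac12\|G\|_\star^2\le\frac{3\alpha^2}{2n}.$$

Write $G_k$ for this matrix $G$. Then $F_{k^*}f-f=\sum_{k\le k^*}G_kF_{k-1}f$, and $\|F_{k-1}f\|\le\sqrt{1+\epsilon}\,\|f\|$ in every term. The conditional means of the terms contribute at most $\frac32\alpha^2\sqrt{1+\epsilon}\,\|f\|$. The centered terms are orthogonal martingale differences, so their sum has $L^2$ norm at most $\alpha\sqrt{1+\epsilon}\,\|f\|$. Finally, $k^*=n$ on $\mathcal E$. ∎

**Lemma S.4.** *If Condition 3.1 holds and $\epsilon\le1/4$, then*
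$$E\|VU^TY-\mathbb VF(\hat C)M\|_F^2\,I_{\mathcal E}\le ch\,(q+\gamma^2q^2+\zeta^2).$$

*Proof.* First take $X$ uncentered. Write $X=X_0+X_1$, with rows $(\mathbb V\Lambda u_i)^T$ and $(x_i^\perp)^T$. Put $Q=UV^T$, and let $Q_0$ be the corresponding matrix for $X_0$. On $\mathcal E$, the $d$th singular value $s$ of $X_0$ satisfies $s^2\ge n\lambda_d^2/2$.

The projector onto the $d$ leading eigenvectors of $\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$ has off-diagonal block $Q/2$. If $\|X_1\|\le s/2$, the Davis–Kahan theorem with $g=s/2$ gives
$$\|Q-Q_0\|\le4\|X_1\|/s.$$
Otherwise this bound is trivial. Bounding the fluctuation of $X_1^TX_1/n$ in Frobenius norm gives $E\|X_1\|^2/n\le\lambda_d^2\zeta^2$. Replacing $Q$ by $Q_0$ therefore costs at most $ch\zeta^2$ in mean square.

Direct calculation gives $Q_0^TY=\mathbb VF^{-T}\hat M$, where $F=F(\hat C)$. Here $\hat M$ has columns $\sqrt{\hat p_\ell}\,\bar u_\ell$, with $\hat p_\ell=n_\ell/n$ and $\bar u_\ell$ the slice mean. Conditioning on $n_\ell$, and using $E(\sqrt{\hat p_\ell}-\sqrt{p_\ell})^2\le1/n$, gives $E\|\hat M-M\|_F^2\le2hq$. Also $E\|(\hat C-I)M\|_F^2\le hq$. The uncentered case now follows from
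$$F^{-T}\hat M-FM=F^{-T}(\hat M-\hat CM). \tag{8}$$

Centering does not increase $\|X_1\|$. It replaces $\hat C$ by $\hat C-\bar u\bar u^T$, and it changes $\hat M$ by $\|\bar u\|$ in Frobenius norm. We have $E\|\bar u\|^2\le q$ and $E\|\bar u\|^4\le3q^2$. The event $\|\bar u\|>1/2$ has probability at most $4q$ and contributes at most $chq$. On its complement the preceding argument applies, and Lemma S.2 bounds the change in $F$ by $3\gamma\|\bar u\|^2$. This accounts for the term $ch\gamma^2q^2$. ∎

To prove Theorem 3.4, note that $\mathcal D(\hat\omega,\omega)\le\|VU^TY-\mathbb VM\|_F$. On $\mathcal E$, apply Lemma S.4, and apply Lemma S.3 to each column of $M$. On $\mathcal E^c$, use $\mathcal D^2\le2h$ and (7). Substituting $\vartheta=\theta+6\sqrt q$ and using $\Omega\le h$ gives the stated bound. ∎

### S.2 The rotation

Put $L_N=\pi^{-1}\log N$. Let $H$ be the $N\times N$ matrix with $H_{tl}=1/\{\pi(l-t)\}$ for $l>t$ and zeros elsewhere. Write $O=A-B^T$, where $A$ is strictly upper triangular and $B$ is upper triangular.

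**Lemma S.5.**

*(i) $O$ is orthogonal.*

*(ii) $\|A-H\|+\|B-H\|\le c$.*

*(iii) $\|H^TH-HH^T\|\le1$.*

*(iv) The functions $s\mapsto\sqrt N\mu_{\lceil Ns\rceil}$ converge to $\phi(s)=\frac2\pi\log\tan\frac{\pi s}2$, pointwise on $(0,1)$ and in $L^2(0,1)$. Moreover, $\|H\mu-L_N\mu\|=o(L_N)$.*

*Proof.* (i) With $\alpha_k=\pi(2k+1)/N$, summing a geometric series gives
$$O_{tl}=-\frac{\mathrm i}N\sum_{k=0}^{N-1}e^{\mathrm i\alpha_k(l-t-1/2)}.$$
Thus $O$ is unitarily diagonalizable with eigenvalues of modulus one.

(ii) Put $a_r=1/[N\sin\{\pi(r+\frac12)/N\}]$. The $r$th superdiagonals of $A$ and $B$ have entries $a_{r-1}$ (for $r\ge1$) and $a_r$ (for $r\ge0$). Uniformly in $0\le r<N$,
$$a_r=\frac1{\pi(r+\frac12)}+\frac1{\pi(N-r-\frac12)}+O(1/N).$$
So the entries of $A-H$ and $B-H$ on that superdiagonal are at most $c\{(1+r)^{-2}+(N-r)^{-1}\}$ in absolute value. The first term is summable in $r$. After the columns are reversed, the second is dominated by the Hilbert matrix.

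(iii) Extend $H$ to the convolution operator $\tilde H$ on $\ell^2(\mathbb Z)$ with the same $N-1$ coefficients. This operator is normal. Let $P$ project onto $\{1,\dots,N\}$, and put $\Gamma_1=(I-P)\tilde HP$ and $\Gamma_2=P\tilde H(I-P)$. Then
$$H^TH-HH^T=\Gamma_2\Gamma_2^T-\Gamma_1^T\Gamma_1.$$
Both terms on the right are positive semidefinite contractions, by Hilbert's inequality.

(iv) We have $\sqrt N\mu_l=\sum_{r=0}^{l-2}a_r-\sum_{r=0}^{N-l}a_r$. When $l/N\to s\in(0,1)$, this is a Riemann sum for $\int_{1-s}^sdx/\sin\pi x=\phi(s)$. For uniform $s$, the variable $\phi(s)$ has the law of $W_1$, whose second moment is one. Since $\|\mu\|=1$, pointwise convergence implies $L^2$ convergence.

Next, $\|H/L_N\|\le1+o(1)$. Apply $H/L_N$ to the discretized indicator of a fixed interval. The result converges boundedly to that indicator, except at the endpoints. Approximating $\phi$ in $L^2$ by step functions proves the last assertion. ∎

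We consider two kinds of scale matrix $\Lambda$, both in the order (4).

* **Separated scales.** Consecutive ratios are at least a fixed $\rho>1$, and $b\le N$.
* **Grouped scales.** The scale is constant on each of the $2N$ groups, and consecutive groups have ratio $\log N$.

In both cases $\gamma=O(\log N)$.

**Lemma S.6.** *Let $N\to\infty$, with separated or grouped scales. Let $\eta>0$ with $\eta\log N$ bounded. Suppose that the real array $z$, with rows $z_t$, and the symmetric matrix $C$ satisfy*
$$\max_t\Big|\frac{\|z_t\|}{\eta\sqrt b}-1\Big|\to0,\qquad \max_{t,a}|z_{ta}|=o(\eta\sqrt b),\qquad \|C-C_z\|=o(\eta).$$
*Then $F(C)v$ is within $o(\eta L_N)$ of the vector whose signal and noise coordinates are*
$$\cos(\eta L_N)\,\mu_l\qquad\text{and}\qquad \sin(\eta L_N)\,\frac{\mu_tz_{ta}}{\eta\sqrt b}.$$

*Proof.* We construct an approximate triangular factor of $C$, correct it so that it is a value of $F$, and then compute its action on $v$.

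*Step 1: a triangular factor.* Let $Z$ be the $Nb\times N$ matrix whose $t$th column is $z_t/\|z_t\|$, placed in the coordinates $(t,\cdot)$. Then $Z^TZ=I$, and the entries of $Z$ are uniformly $o(1)$. Define
$$J_1=\begin{pmatrix}0&-HZ^T\\ZH&0\end{pmatrix},\qquad J_2=\begin{pmatrix}0&(H-B)Z^T\\Z(A-H)&0\end{pmatrix},\qquad J=J_1+J_2 .$$
The lower left block of $J+J^T$ is $ZO$. Therefore $\|J+J^T\|=1$ and $C=I+\eta(J+J^T)+o(\eta)$.

By Lemma S.5(ii), both $J_2$ and $W=J_1+J_1^T$ have bounded norm. In particular $\|e^{sJ_1}\|\le e^{s\|W\|/2}$ for $s\ge0$. By Lemma S.5(iii), $\|J_1^TJ_1-J_1J_1^T\|\le1$. The second derivative of $e^{sJ_1^T}e^{sJ_1}$ is
$$e^{sJ_1^T}\big(W^2+J_1^TJ_1-J_1J_1^T\big)e^{sJ_1},$$
which is thus bounded for $0\le s\le\eta$. Consequently $R_s=e^{sJ_1}(I+sJ_2)$ satisfies
$$R_s^TR_s=I+s(J+J^T)+O(s^2),\qquad 0\le s\le\eta. \tag{9}$$

*Step 2: symmetrization.* In the order (4), both $J_i$ are strictly upper triangular with respect to the groups. We claim that $\|\Lambda^{-1}J_i\Lambda\|\to0$.

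For separated scales, the entries of $J_i$ are uniformly $o(1)$, and conjugation multiplies each entry of the $k$th superdiagonal by at most $\rho^{-k}$. For grouped scales, each block superdiagonal has bounded norm, and conjugation multiplies the $k$th by $(\log N)^{-k}$. Summing over $k\ge1$ proves the claim.

It follows that $\|\Lambda^{-1}R_s\Lambda-I\|=o(\eta)$, uniformly in $0\le s\le\eta$. Put
$$\tilde R_s=R_s+(\Lambda^{-1}R_s\Lambda-I)^T .$$
The matrix $\tilde R_s\Lambda=R_s\Lambda+\Lambda R_s^T-\Lambda$ is symmetric. By (9), it is nonsingular for all $s\le\eta$ once $N$ is large. It equals $\Lambda$ at $s=0$, so by continuity it is positive definite.

Hence $\tilde R_\eta=F(\tilde R_\eta^T\tilde R_\eta)$. By (9), $\tilde R_\eta^T\tilde R_\eta=C+o(\eta)$. Lemma S.2 now gives
$$\|F(C)-e^{\eta J_1}\|\le\gamma\cdot o(\eta)+O(\eta)=o(\eta L_N).$$

*Step 3: the action on $v$.* Put $v'=(0,Z\mu)$. By Lemma S.5(iv),
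$$J_1v=L_Nv'+o(L_N),\qquad J_1v'=-L_Nv+o(L_N).$$
So $g(s)=\cos(sL_N)v+\sin(sL_N)v'$ satisfies $\|\dot g-J_1g\|=o(L_N)$ uniformly in $s$. Therefore
$$\|g(\eta)-e^{\eta J_1}v\|=\Big\|\int_0^\eta e^{(\eta-s)J_1}(\dot g-J_1g)\,ds\Big\|=o(\eta L_N).$$
Replacing $\|z_t\|$ by $\eta\sqrt b$ in $v'$ adds an error $o(|\sin\eta L_N|)=o(\eta L_N)$. ∎

The lemma holds along every sequence that satisfies its hypotheses. It therefore holds uniformly when they hold uniformly, and in probability when they hold in probability.

### S.3 Proof of Theorem 3.5

*The models.* Put $r=\min(d,\log\kappa)$, $N=\lfloor r/\log^3r\rfloor$ and $b=\lfloor d/N\rfloor-1$. Then $b\ge\log^2N$ eventually, and $L_N\sim L$. Also $d'=N+Nb\le d$ and $Nb\sim d$.

Use grouped scales. Their overall ratio is $(\log N)^{2N-1}=e^{o(r)}=o(\kappa)$. For part (c), use instead separated scales with consecutive ratio $\rho$. In that case $r\asymp d$, so $b\le N$ eventually.

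Let the first $d'$ predictors be $\Lambda w$, with $w$ as in (3). Let the remaining predictors be independent standard normal variables. Since $y=v^Tw+\varepsilon$, this is a linear model. We have $E(w\mid\sigma)=\sigma C_zv$, and hence
$$\omega_j=\{F(C_z)v\}_j^2\quad(j\le d'),\qquad \Omega=v^TC_zv=1 .$$

*The prior.* Suppose first that $\theta$ is bounded. Fix $\nu>0$ and put $\tau=\nu\sqrt{Nb/n}$, so that $\tau\to0$. Give the $z_{ta}$ independent priors with density $(2/\tau)\sin^2(\pi s/\tau)$ on $[0,\tau]$. This density has Fisher information $4\pi^2/\tau^2$.

Put $\eta^2=Ez_{ta}^2\in[\tau^2/4,\tau^2]$, and let
$$\mathcal Z=\Big\{z\in[0,\tau]^{N\times b}:\ \max_t\big|\|z_t\|^2/(b\eta^2)-1\big|\le b^{-1/8}\Big\}.$$
By Hoeffding's inequality, the prior probability of $\mathcal Z^c$ is at most $2N\exp(-b^{3/4}/8)\to0$.

Take $\mathcal P$ to be the models with $z\in\mathcal Z$. Since $\|C_z-I\|\le\tau$, their spiked eigenvalues are within factors $1\pm\tau$ of the diagonal entries of $\Lambda^2$. Also $\|u\|^2=w^TC_z^{-1}w\le d'/(1-\tau)$. Multiplying $\Lambda$ by a large constant does not change the scores. This proves (a) and (c).

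*The risk.* Lemma S.6 applies uniformly on $\mathcal Z$. Put $\chi=|\sin\eta L_N|/\eta$, which is positive in both applications below. Given an estimator $\tilde\omega$, let $\tilde z_{ta}$ be $\sqrt{b\tilde\omega_{ta}}/(\chi|\mu_t|)$, clipped to $[0,\tau]$. If $\mu_t=0$, set $\tilde z_{ta}=0$. Then, on $\mathcal Z$,
$$\mathcal D(\tilde\omega,\omega)\ge\chi\Big\{\sum_{t,a}\frac{\mu_t^2}b(\tilde z_{ta}-z_{ta})^2\Big\}^{1/2}-o(\theta).$$

With the other coordinates of $z$ fixed, the sample has Fisher information at most $n/\{Nb(1-\tau^2)\}$ about $z_{ta}$. The van Trees inequality gives
$$E(\tilde z_{ta}-z_{ta})^2\ge\frac{Nb}n\Big\{\frac1{1-\tau^2}+\frac{4\pi^2}{\nu^2}\Big\}^{-1}.$$
The weights $\mu_t^2/b$ sum to one. The event $\mathcal Z^c$ contributes at most $\tau^2P(\mathcal Z^c)=o(d/n)$ to the weighted Bayes risk. By Minkowski's inequality,
$$\sup_{\mathcal P}\{E\mathcal D^2(\tilde\omega,\omega)\}^{1/2}\ge\theta\Big\{\frac{|\sin\eta L_N|}{\eta L_N}\Big(1+\frac{4\pi^2}{\nu^2}\Big)^{-1/2}-o(1)\Big\}, \tag{10}$$
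uniformly in $\tilde\omega$.

If $\theta\to0$, then $\eta L_N\to0$ for every fixed $\nu$. Letting $\nu\to\infty$ sufficiently slowly proves the first assertion of (b).

If $\theta\ge\theta_1$ for a fixed $\theta_1\in(0,1]$, increase the sample size to $\lceil dL^2/\theta_1^2\rceil$. This cannot increase the minimax risk. Apply (10) at the new sample size with $\nu=1$. Then $\eta L_N\le1+o(1)$, so the right side stays bounded away from zero. ∎

### S.4 Proof of Theorem 3.6

*The model.* Take $z=0$ and $u=w$ in (3), and assign the given spikes in the order (4). Let $\mathbb V$ map the signal coordinates into the first $p_0$ predictors by an isometry $V_1$ with $V_1\mu=p_0^{-1/2}\mathbf 1$. Let it map the noise coordinates identically to the next $p_0$ predictors. Take an independent $x^\perp\sim N(0,I-\mathbb V\mathbb V^T)$.

Then $y=\beta^Tx+\varepsilon$ with $\beta=\mathbb V\Lambda^{-1}v$. We can choose $V_1$ so that the support of $\beta$ is exactly $\{1,\dots,p_0\}$. Indeed, the signal part of $\Lambda^{-1}v$ is $c_1\mu+c_2\mu'$, where $c_1>0$ and $\mu'$ is a unit vector orthogonal to $\mu$. It suffices to take $V_1\mu'$ to be a generic unit vector orthogonal to $\mathbf 1$.

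The matrix $M$ has columns $\pm v/\sqrt2$, and (a) and (b) follow directly. Since $q\asymp(\log d)^{-2}$ and $\log n\sim\log d$, we have $\epsilon\to0$. Thus (7) proves (c). Lemma S.4 shows that the vector $(\sqrt{\hat\omega_j})_j$ is within $o_P(1)$ of $(|\{\mathbb VF(\hat C)v\}_j|)_j$ in Euclidean norm.

*The sample covariance.* Put $\eta=\sqrt{Nb/n}$, so that $\eta L_N\to\theta_0$. Let $n_{ta}$ and $n_t$ be the cell and stratum counts. Their means are $\eta^{-2}\asymp\log^2N$ and $b\eta^{-2}$. Chernoff's inequality and a union bound give
$$\max_{t,a}|\eta^2n_{ta}-1|=O_P\big(\eta\sqrt{\log N}\big)=o_P(1),\qquad \max_t\Big|\frac{Nn_t}n-1\Big|=O_P\Big(\eta\sqrt{\tfrac{\log N}b}\Big)=o_P(\eta).$$
In particular, all cells are occupied with probability tending to one.

Let $g_{ta}$ be the sum of the signs $\xi_i$ in cell $(t,a)$, divided by $\sqrt{n_{ta}}$. Given the counts, these are independent normalized Rademacher sums. Sub-Gaussian and Bernstein bounds give
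$$\max_{t,a}|g_{ta}|=O_P\big(\sqrt{\log N}\big)=o_P(\sqrt b),\qquad \max_t\big|\|g_t\|^2/b-1\big|=o_P(1).$$

Let $D$ be diagonal, with entry $1$ at each signal coordinate and $\eta^2n_{ta}$ at $(t,a)$. Put $C=D^{-1/2}\hat CD^{-1/2}$. Its noise block is $I$. Its signal block is $O^T\operatorname{diag}(Nn_t/n)O=I+o_P(\eta)$. Its entry in position $((t,a),l)$ is $\eta g_{ta}O_{tl}/\sqrt b$. Hence $\|C-C_{\eta g}\|=o_P(\eta)$.

With probability tending to one, $\tilde\Lambda=\Lambda D^{1/2}$ has separated scales with ratio $\sqrt\rho$. Moreover, $F_\Lambda(\hat C)=F_{\tilde\Lambda}(C)D^{1/2}$ and $D^{1/2}v=v$. Lemma S.6 now yields
$$\sum_j\big(\sqrt{p_0\hat\omega_j}-r_j\big)^2=o_P(p_0), \tag{11}$$
where
$$r_j=\begin{cases}|\cos\theta_0|,&j\in\mathcal T,\\ |\sin\theta_0|\,|\sqrt N\mu_tg_{ta}|,&j\text{ is the predictor for }(t,a),\\0,&\text{otherwise.}\end{cases}$$
Since $\sum_t\mu_t^2\|g_t\|^2/b\to1$ in probability, the first two limits in (2) follow.

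*The ranking.* Put $\Psi(s)=P(|\sin\theta_0|\,|W_1W_2|>s)$, which is continuous on $[0,\infty)$. Fix $s>0$ and consider the fraction of cells with $r_j>s$. Its conditional mean given the counts tends to $\Psi(s)$. This follows from Lemma S.5(iv) and the central limit theorem, because the smallest cell count diverges. Its conditional variance is at most $1/p_0$.

By (11), the number of redundant predictors with $\sqrt{p_0\hat\omega_j}>s$ is therefore $p_0\Psi(s)+o_P(p_0)$. Put $s_0=|\cos\theta_0|$ and fix $\iota>0$. Again by (11), all but $o_P(p_0)$ true predictors have $|\sqrt{p_0\hat\omega_j}-s_0|<\iota$.

Let $s^*$ be the $p_0$th largest value of $\sqrt{p_0\hat\omega_j}$. Note that FN equals the number of selected redundant predictors. If $s^*>s_0+\iota$, then $\mathrm{FN}=p_0-o_P(p_0)$. Otherwise every redundant predictor above $s_0+\iota$ is selected. In either case,
$$\mathrm{FN}/p_0\ge\Psi(s_0+\iota)-o_P(1).$$
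If $s_0=0$, letting $\iota\to0$ gives the limit one.

If $s_0>0$, take $\iota<s_0$. When $s^*\le s_0-\iota$, we have $\mathrm{FN}=o_P(p_0)$. Otherwise every selected redundant predictor lies above $s_0-\iota$. In either case,
$$\mathrm{FN}/p_0\le\Psi(s_0-\iota)+o_P(1).$$
Letting $\iota\to0$ gives the limit $\Psi(s_0)$, which is the third limit in (2). ∎

### S.5 Proof of Theorem 4.1

Write $X=U\Lambda V^T$ and $M=U^TY$, so that $\|M\|_F^2\le h$. For a sampled row $i$, put $u=U_{(i)}^T/\sqrt{\pi_i}$. Then $Euu^T=I$ and $\|u\|^2=d$. Let $\hat C$ be the average of $uu^T$ over the $m$ draws.

When $\hat C$ is nonsingular, the $\tilde\omega_j$ are the squared row norms of $VF(\hat C)^{-T}M$. Neither (7) nor Lemma S.3 requires $Eu=0$. Applying them with sample size $m$, together with (8) for $\hat M=M$, proves the first assertion.

For the converse, let the rows of $X$ be the $4Nb$ equally likely values of $\mathbb V\Lambda w$ from Section S.4, and let the response be $\sigma$. All left leverage scores are equal, and $\hat\omega_j=I(j\le p_0)/p_0$. The matrix $\hat C$ has the law studied in Section S.4, with $m$ in place of $n$. Finally,
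$$F^{-T}v-Fv=F^{-T}(I-\hat C)v=o_P(1).$$
Thus (11), and hence (2), holds for $\tilde\omega$. ∎
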